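# PRODUCTS OF THREE PROJECTIONS IN HADAMARD SPACES REALIZE EVERY CONTRACTION OF A BOUNDED CLOSED CONVEX SET IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study products of resolvents of finitely many equilibrium problems that need not have a common solution. We prove that every strict contraction of a bounded closed convex subset $X$ of a Hilbert space is exactly the restriction of a product of three metric projections in some Hadamard space containing $X$. The same holds for every isometry of a bounded Hadamard space. The first result fails for two projections, for Lipschitz constant one, and for some bounded Hadamard spaces in place of $X$. If the ambient space must be Hilbert, then products of $N\ge3$ proximal mappings realize all $k$-Lipschitz mappings exactly when $k\le\cos^N(\pi/N)$. We apply the results to viscosity proximal algorithms and to convex feasibility problems.

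**Key Words and Phrases:** Equilibrium problems, resolvents, cyclic projections, nonexpansive mappings, viscosity iterations, CAT(0) space.

**2010 Mathematics Subject Classification:** 47H09, 47J25, 53C23, 90C25.

## 1. Introduction

Let $X$ be a metric space. A mapping $T:X\to X$ is called

(i) a *contraction* if it is $k$-Lipschitz for some $k<1$;

(ii) *nonexpansive* if it is $1$-Lipschitz;

(iii) *asymptotically regular* if $d(T^nx,T^{n+1}x)\to0$ for every $x\in X$.

The equilibrium problem for a bifunction $f$ on an Hadamard space $Y$ asks for a point $x$ with $f(x,y)\ge0$ for all $y\in Y$. For a finite family of monotone bifunctions with resolvents $J^{f_i}_\lambda$, Izuchukwu and Mewomo [11] considered the algorithm
$$x_{n+1}=\alpha_ng(x_n)\oplus(1-\alpha_n)J^{f_N}_{\lambda_n}\cdots J^{f_1}_{\lambda_n}x_n,\qquad\lambda_n\to\infty,\tag{1.1}$$
where $g$ is a contraction. Products of metric projections are a special case. Their analysis assumes a common solution. This assumption often fails, and one would like to know what structure the product in (1.1) has without it.

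In Hilbert space much structure remains. A product of projections onto finitely many closed convex sets is always asymptotically regular (Bauschke [5]; see [6] for resolvents). If one of the sets is bounded, its iterates converge weakly [10]. In Hadamard spaces, convergence results for two factors were proved by Banert [4] and by Ariza-Ruiz, López-Acedo and Nicolae [2]. Bačák [3] asked whether asymptotic regularity persists for more factors. Lytchak and Petrunin answered as follows.

**Theorem 1.1.** [14] There are three compact convex subsets of an Hadamard space for which the product of the projections is not asymptotically regular.

In their examples the product reflects a segment or rotates a Euclidean disc. These are special linear mappings, and the examples leave open which mappings can occur. We use the following terminology.

**Definition 1.2.** A self-mapping $T$ of an Hadamard space $X$ is a *product of $N$ projections* if there are an Hadamard space $Y$ containing $X$ isometrically and nonempty closed convex sets $C_1,\dots,C_N\subset Y$ such that
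$$Tx=P_{C_N}\cdots P_{C_1}x\quad\forall x\in X.$$
The sets need not have a common point.

Such a mapping is nonexpansive. Our main result, Theorem 3.1, is nearly a converse when $X$ is a bounded closed convex subset of a Hilbert space: *every contraction of $X$ is a product of three projections*. No smoothness or finite dimensionality is assumed. Thus the uniform closure of the products of three projections on such an $X$ is the whole class of nonexpansive mappings.

For an arbitrary bounded Hadamard space we realize every isometry exactly, and every contraction on a bi-Lipschitz copy of the space. We then show that three natural strengthenings of Theorem 3.1 are false. Finally, we find the sharp counterpart of the theorem for Hilbert ambient spaces. There the threshold for the Lipschitz constant with three factors is $1/8$ instead of $1$.

## 2. Preliminaries

We recall some standard facts and then prove the gluing lemma used in our constructions.

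### 2.1. Geometry of Hadamard spaces

Our reference is [9]. A complete metric space is an Hadamard space if and only if for all $y,z$ there is a point $w$ such that
$$d^2(x,w)\le\tfrac12d^2(x,y)+\tfrac12d^2(x,z)-\tfrac14d^2(y,z)\quad\forall x.\tag{2.1}$$
Geodesics are then unique, $w$ is the midpoint of $[y,z]$, and the metric is jointly convex. We write $\angle_o(x,y)$ for the Alexandrov angle and $\widetilde\angle_o(x,y)$ for the Euclidean comparison angle.

**Lemma 2.1.** [7, 9] The following hold in an Hadamard space.

(i) $d^2(a,e)+d^2(b,c)\le d^2(a,c)+d^2(b,e)+2d(a,b)d(c,e)$.

(ii) The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $d^2(x,P_Cx)+d^2(P_Cx,z)\le d^2(x,z)$ for all $z\in C$.

(iii) The angle $\angle_o$ satisfies the triangle inequality, and $\angle_o\le\widetilde\angle_o$.

(iv) (Alexandrov's lemma) If $z\in[x,y]$ and $o\notin[x,y]$, then $\widetilde\angle_o(x,z)+\widetilde\angle_o(z,y)\le\widetilde\angle_o(x,y)$.

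**Lemma 2.2.** (Reshetnyak; [9, II.11.1]) Gluing two Hadamard spaces $Z,Z'$ along isometric copies of a nonempty closed convex set $F$ gives an Hadamard space containing both isometrically. For $x\in Z$ and $y\in Z'$,
$$d(x,y)=\inf_{z\in F}\,[d(x,z)+d(z,y)].$$

### 2.2. Resolvent operators

The resolvent $w=J^f_\lambda x$ of a monotone bifunction $f$ is determined by
$$2\lambda f(w,y)+d^2(x,y)-d^2(x,w)-d^2(w,y)\ge0\quad\forall y.$$
If $f(x,y)=\varphi(y)-\varphi(x)$ with $\varphi$ convex and continuous, then $J^f_\lambda x$ is the proximal point, that is, the unique minimizer of $\varphi+d^2(x,\cdot)/(2\lambda)$ (see [13, Lemma 6.2]).

**Lemma 2.3.** Let $\varphi=M\,d(\cdot,C)$, where $M>0$ and $C$ is nonempty, closed and convex. Then $J^f_\lambda x=P_Cx$ whenever $d(x,C)\le\lambda M$.

*Proof.* Put $\delta=d(x,C)$ and $t=d(x,y)$. The objective at $y$ is at least
$$M\max(\delta-t,0)+\frac{t^2}{2\lambda}\ge\frac{\delta^2}{2\lambda},$$
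and the right side is its value at $P_Cx$. ∎

### 2.3. Gluing in a cycle

Lemma 2.2 allows us to glue spaces in a chain. We need to close the chain. The idea of doing so around a cone point of total angle at least $2\pi$ comes from the disc example of [14].

**Lemma 2.4.** Let $m\ge3$. For each $j\in\mathbb Z/m\mathbb Z$, let $Z_j$ be an Hadamard space with a point $o_j$ and closed convex subsets $F_j^-,F_j^+$ containing $o_j$. Identify $F_j^+$ with $F_{j+1}^-$ by a given isometry taking $o_j$ to $o_{j+1}$. Suppose that $\theta_j\in(0,\pi]$, $\sum_j\theta_j\ge2\pi$, and
$$\angle_{o_j}(a,b)\ge\theta_j\quad\forall a\in F_j^-\setminus\{o_j\},\ b\in F_j^+\setminus\{o_j\}.$$
Then the resulting set $Y$ carries an Hadamard metric with the following property. A block of consecutive pieces, glued as in Lemma 2.2, embeds isometrically in $Y$ whenever the numbers $\theta_j$ of the remaining pieces have sum at least $\pi$. In particular, each $Z_j$ embeds isometrically.

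*Proof.* Repeat the pieces periodically and glue them in a chain $\widetilde Y=\bigcup_{j\in\mathbb Z}Z_j$. Every finite subchain is an Hadamard space and is convex in $\widetilde Y$. The points $o_j$ become one point $o$. The shift $\sigma$ by $m$ pieces is an isometry fixing $o$, and $Y=\widetilde Y/\langle\sigma\rangle$.

**Step 1.** We estimate angles. Consider a broken geodesic from $x\in Z_a$ to $y\in Z_b$, $a<b$, that avoids $o$. Let $\Theta$ be the sum of the comparison angles at $o$ of its segments. The path meets $F_a^+,\dots,F_{b-1}^+$ in this order, say at $z_a,\dots,z_{b-1}$. Subdividing at these points and using Lemma 2.1 (iii) and (iv), we get
$$\Theta\ge\angle_o(x,z_a)+\sum_{a<j<b}\theta_j+\angle_o(z_{b-1},y).\tag{2.2}$$
A single geodesic avoiding $o$ has $\Theta<\pi$. Hence
$$\sum_{a<j<b}\theta_j\ge\pi\quad\Longrightarrow\quad d(x,y)=d(x,o)+d(o,y)\quad\forall x\in Z_a,\ y\in Z_b.\tag{2.3}$$

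**Step 2.** We define the metric on $Y$ by
$$d(x,y)=\inf_{l\in\mathbb Z}d(\tilde x,\sigma^l\tilde y),$$
where $\tilde x,\tilde y$ are lifts. Every term is at most $d(\tilde x,o)+d(o,\tilde y)$, and by (2.3) all but finitely many terms equal this number. So the infimum is attained and defines a metric.

If $\tilde x,\tilde y$ lie in a block as in the statement, (2.3) shows that $l=0$ attains the infimum. Thus the block embeds isometrically. Being a finite union of complete pieces, $Y$ is complete.

**Step 3.** We verify (2.1). Given $y,z\in Y$, take lifts with $d(\tilde y,\tilde z)=d(y,z)$, and let $w$ be the image of their midpoint. Given $x\in Y$, take lifts $\tilde x,\tilde x'$ with $d(\tilde x,\tilde y)=d(x,y)$ and $d(\tilde z,\tilde x')=d(z,x)$. If $\tilde x=\tilde x'$, then (2.1) follows from the same inequality in $\widetilde Y$, because the quotient mapping is nonexpansive.

Suppose that one of the segments $[\tilde x,\tilde y]$, $[\tilde y,\tilde z]$, $[\tilde z,\tilde x']$ contains $o$. Apply a power of $\sigma$ to the part of the path after $o$ so as to close the path. The three sides keep their lengths and their images in $Y$, so they remain geodesics. This reduces us to the previous case.

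It remains to treat a path that avoids $o$ and has $\tilde x'=\sigma^l\tilde x$ with $l\ne0$. By symmetry let $l>0$. Choose $a$ with $\tilde x\in Z_a$, and apply (2.2) with $b=a+lm$. Its first and last terms add up to
$$\angle_o(\tilde x,z_a)+\angle_o(\sigma^{-l}z_{b-1},\tilde x)\ge\theta_a,$$
since $z_a\in F_a^+$ and $\sigma^{-l}z_{b-1}\in F_a^-$. Therefore $\Theta\ge2\pi$.

Each of the three comparison angles at $o$ is less than $\pi$, so each is positive. Glue the comparison triangles of $(o,\tilde x,\tilde y)$, $(o,\tilde y,\tilde z)$ and $(o,\tilde z,\tilde x')$ cyclically. We obtain a piecewise Euclidean disc $\Delta$ whose only interior vertex has angle at least $2\pi$. It is a CAT(0) space by the link condition [9, II.5], and its three boundary edges are geodesics.

Let $\bar x,\bar w\in\Delta$ correspond to $x,w$. Split $[\bar x,\bar w]$ at the edges of the three triangles. The CAT(0) inequality in each of the triangles of $\widetilde Y$ gives $d(x,w)\le d_\Delta(\bar x,\bar w)$. Now (2.1) in $\Delta$ gives (2.1) in $Y$. ∎

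## 3. Realization theorems

### 3.1. Contractions of convex sets in Hilbert space

**Theorem 3.1.** Let $X$ be a nonempty bounded closed convex subset of a real Hilbert space $H$, and let $T:X\to X$ be a contraction. Then there are an Hadamard space $Y$ containing $X$ isometrically and closed convex sets $C_1,C_2,C_3\subset Y$ such that
$$Tx=P_{C_3}P_{C_2}P_{C_1}x\quad\forall x\in X.$$
Here $C_3=X$, and $C_1,C_2$ are isometric to closed balls of $H\oplus\mathbb R$. The space $Y$ is a finite union of Hilbert spaces, each of dimension at most $2\dim H+4$.

The proof uses the path $(x\cos t,\,Tx\sin t)$, along which mutual distances do not increase. Such paths are familiar from the Kneser–Poulsen problem [1, 8]. We glue Hilbert spaces along convex hulls of successive stages of the path, and arrange that a single geodesic from $C_1$ to $C_2$ passes through all the stages.

*Proof.* Let $k<1$ be a Lipschitz constant of $T$.

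**Step 1.** We construct a polygon in $\mathbb R^4$. Choose $n\ge2$ so large that, with $\tau=\pi/(2n)$,
$$\rho:=\cos^{2n-1}\tau>k.$$
Put $r=\cos^2\tau$, and define $p_j=(\alpha_j,\beta_j)\in\mathbb R^2$ by
$$p_j=r^j(\cos j\tau,\sin j\tau)\quad(0\le j<n),\qquad p_n=(0,\rho).$$
Then $|p_j|\le1$ and $\beta_{n-1}=\beta_n=\rho$. For $1\le j<n$,
$$\alpha_{j-1}>\alpha_j>0,\qquad\langle p_{j-1}-p_j,p_j\rangle=r^{2j-1}(\cos\tau-r)>0.\tag{3.1}$$

Let $h=12$, $s_0=0$ and $s_1=h$. For numbers $s_1<s_2<\dots<s_n$ to be chosen, put
$$q_j=(\alpha_j,\beta_j,s_j,h),\qquad\ell_j=|q_j-q_{j-1}|,\qquad e_j=\frac{q_j-q_{j-1}}{\ell_j},$$
and write $\nu_j=e_{j+1}-e_j=(a_j,b_j,c_j,0)$ for $1\le j<n$.

Suppose $s_1,\dots,s_j$ have been chosen. As $s_{j+1}\to\infty$ we have $e_{j+1}\to(0,0,1,0)$. Hence
$$(a_j,b_j)\to\frac{p_{j-1}-p_j}{\ell_j},\qquad c_j\to1-\frac{s_j-s_{j-1}}{\ell_j}>0.$$
By (3.1), we can choose $s_2,\dots,s_n$ successively so that
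$$a_j\ge0,\qquad a_j\alpha_j+b_j\beta_j\ge0,\qquad c_j\ge0\qquad(1\le j<n).\tag{3.2}$$

**Step 2.** We lift $T$ to a sphere. The assertion is invariant under rescaling, so we may assume $\|x\|\le\varepsilon$ on $X$, with $\varepsilon\in(0,\rho)$ as small as we wish. Define unit vectors in $E=H\oplus\mathbb R$ by
$$u(x)=\frac{(x,1)}{\sqrt{1+\|x\|^2}},\qquad v(x)=\frac1\rho\Big(Tx,\sqrt{\rho^2-\|Tx\|^2}\Big).$$
With $R(x)=\sqrt{1+\|x\|^2}$ we have
$$\|x-x'\|^2=(R(x)-R(x'))^2+R(x)R(x')\|u(x)-u(x')\|^2.$$
On the ball of radius $\varepsilon$, the function $R$ is $\varepsilon$-Lipschitz, and $\sqrt{\rho^2-\|\cdot\|^2}$ has Lipschitz constant at most $\varepsilon/\sqrt{\rho^2-\varepsilon^2}$. Therefore
$$\|u(x)-u(x')\|^2\ge\frac{1-\varepsilon^2}{1+\varepsilon^2}\|x-x'\|^2,\qquad\|v(x)-v(x')\|^2\le\frac{k^2}{\rho^2-\varepsilon^2}\|x-x'\|^2.$$
Since $k<\rho$, for small $\varepsilon$ this gives
$$1-\langle u(x),u(x')\rangle\ge1-\langle v(x),v(x')\rangle\ge0\quad\forall x,x'\in X.\tag{3.3}$$

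**Step 3.** We construct a chain of Hilbert spaces. Let $V=E\oplus E\oplus\mathbb R^2$. Each $x\in X$ defines a linear isometric embedding of $\mathbb R^4$ in $V$ by
$$q=(\alpha,\beta,s,t)\longmapsto q[x]=(\alpha u(x),\beta v(x),s,t).$$
For a bounded set $A$, let $\widehat A$ be the closed convex hull of $A\cup\{0\}$. Let $B$ be the closed unit ball of $E$, and define
$$D_0=B\times\{0\}\times\{(0,h)\},\qquad D_n=\{0\}\times B\times\{(s_n,h)\},$$
$$D_j=\{q_j[x]:x\in X\}\quad(1\le j<n).$$

We claim that
$$\langle\nu_j[x],z-q_j[x]\rangle\le0\quad\forall z\in\widehat D_j,\ x\in X,\ 1\le j<n.\tag{3.4}$$
It suffices to check $z=0$ and $z=q_j[x']$. For $z=0$, the left side is $-(a_j\alpha_j+b_j\beta_j+c_js_j)\le0$. For $z=q_j[x']$, it equals
$$-a_j\alpha_j\big(1-\langle u(x),u(x')\rangle\big)-b_j\beta_j\big(1-\langle v(x),v(x')\rangle\big).$$
By (3.2) and (3.3), this is at most $-(a_j\alpha_j+b_j\beta_j)(1-\langle v(x),v(x')\rangle)\le0$. The claim follows.

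Take copies $Z_1,\dots,Z_n$ of $V$, and glue $Z_j$ to $Z_{j+1}$ along $\widehat D_j$. Call the resulting Hadamard space $Z$. We regard $D_0$ as a subset of $Z_1$ and $D_n$ as a subset of $Z_n$.

**Step 4.** We show that in $Z$,
$$P_{D_n}(q_0[x])=q_n[x]\quad\forall x\in X.\tag{3.5}$$
By Lemma 2.2, the distance from $z_0=q_0[x]$ to a point $z_n\in D_n$ is the infimum of $\sum_{j=1}^n\|z_j-z_{j-1}\|$ over $z_j\in\widehat D_j$, $1\le j<n$. Summation by parts gives
$$\begin{aligned}\sum_{j=1}^n\|z_j-z_{j-1}\|&\ge\sum_{j=1}^n\langle e_j[x],z_j-z_{j-1}\rangle\\&=\sum_{j=1}^n\ell_j+\langle e_n[x],z_n-q_n[x]\rangle-\sum_{j=1}^{n-1}\langle\nu_j[x],z_j-q_j[x]\rangle.\end{aligned}$$
The vector $z_n-q_n[x]$ lies in the second copy of $E$. Since $\beta_{n-1}=\beta_n$, it is orthogonal to $e_n[x]$. By (3.4), the right side is therefore at least $\sum_j\ell_j$. The choice $z_j=q_j[x]$, $1\le j\le n$, attains this value, which proves (3.5).

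**Step 5.** We close the chain. Let $Z_0$ and $Z_{n+1}$ be copies of $E\oplus\mathbb R$. Put $h'=\sqrt{s_n^2+h^2}$ and
$$C_1=B\times\{h\}\subset Z_0,\qquad C_2=B\times\{h'\}\subset Z_{n+1},\qquad C_3=X\times\{1\}\times\{-h\},$$
where $C_3$ is regarded as a subset of both $Z_0$ and $Z_{n+1}$. In Lemma 2.4, take the origins as base points and
$$(F_0^-,F_0^+)=(\widehat C_3,\widehat C_1),\qquad(F_{n+1}^-,F_{n+1}^+)=(\widehat C_2,\widehat C_3),$$
$$(F_j^-,F_j^+)=(\widehat D_{j-1},\widehat D_j)\quad(1\le j\le n).$$
We identify $\widehat C_1$ with $\widehat D_0$, and $\widehat D_n$ with $\widehat C_2$, by the linear isometries
$$(e,th)\mapsto(e,0,0,th),\qquad(0,e,ts_n,th)\mapsto(e,th').$$
All other identifications are identity mappings. Thus $C_1=D_0$ and $C_2=D_n$.

We check the angle condition. Nonzero vectors of $\widehat C_1$ and $\widehat C_2$ make an angle at most $1/h$ with the positive last axis. Those of $\widehat C_3$ make an angle at most $2/h$ with the negative last axis. So we may take $\theta_0=\theta_{n+1}=\pi-3/h$.

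Every nonzero vector of $\widehat D_j$ is a positive multiple of a point of
$$\{(w,s_j,h):w\in E\oplus E,\ \|w\|\le1\}.$$
These sets are bounded, lie in one affine hyperplane missing the origin, and have positive distances from each other. Hence we may take $\theta_j>0$ for $1\le j\le n$. Since $s_0=0$ and $s_1=h$, we may take $\theta_1=\pi/4-2/h$. Consequently,
$$\sum_j\theta_j\ge2\pi+\frac\pi4-\frac8h>2\pi.$$
Lemma 2.4 gives an Hadamard space $Y$ containing $Z_0$ and $Z_{n+1}$ isometrically. It also contains $Z$ isometrically, because $\theta_0+\theta_{n+1}\ge\pi$.

**Step 6.** We compute the product. Identify $x\in X$ with $(x,1,-h)\in C_3$. The three projections can be computed in $Z_0$, $Z$ and $Z_{n+1}$, respectively.

In $Z_0$, the projection of $x$ onto $C_1$ is $(u(x),h)$, which is identified with $q_0[x]$. By (3.5), its projection onto $C_2$ is $q_n[x]$, which is the point
$$(\rho v(x),h')=\Big(Tx,\sqrt{\rho^2-\|Tx\|^2},\,h'\Big)\in Z_{n+1}.$$
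The projection of this point onto $C_3$ is $(Tx,1,-h)$, as required. ∎

**Corollary 3.2.** Let $X$ be as in Theorem 3.1. A mapping $T:X\to X$ is a uniform limit of products of three projections if and only if it is nonexpansive.

*Proof.* Necessity follows from Lemma 2.1 (ii). For sufficiency, fix $x_0\in X$, apply Theorem 3.1 to $kT+(1-k)x_0$, and let $k\uparrow1$. ∎

### 3.2. Mappings of general Hadamard spaces

Part (ii) of the next theorem adapts Rota's shift model for linear operators [18].

**Theorem 3.3.** Let $X$ be a bounded Hadamard space.

(i) Every isometry of $X$ onto itself is a product of three projections.

(ii) Let $T:X\to X$ be $k$-Lipschitz with $k<1$. Then there are a bounded Hadamard space $X'$, a product of three projections $S:X'\to X'$, and a mapping $\iota:X\to X'$ such that $S\iota=\iota T$ and
$$d(x,y)\le d(\iota x,\iota y)\le(1-k^2)^{-1/2}d(x,y).$$

*Proof.* Let $A\subset X$ be closed and convex, and let $U:A\to X$ be an isometric embedding fixing a point $p\in A$. We first show that $UP_A$ is a product of three projections.

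Take three copies $Z_0,Z_1,Z_2$ of $X\times\mathbb R$, with base point $(p,0)$. Consider the closed convex sets
$$F^\pm=\{(x,t):\pm t\ge2d(x,p)\}.$$
Glue $F^+\cap(A\times\mathbb R)\subset Z_0$ to $F^-\cap(U(A)\times\mathbb R)\subset Z_1$ by $(x,t)\mapsto(Ux,-t)$. Glue $F^+\subset Z_1$ to $F^-\subset Z_2$, and $F^+\subset Z_2$ to $F^-\subset Z_0$, by $(x,t)\mapsto(x,-t)$. All angles between $F^-$ and $F^+$ at the base point are at least $\pi-2\arctan\frac12>2\pi/3$, so Lemma 2.4 applies.

Fix $h>2\operatorname{diam}X$ and put
$$C_1=A\times\{h\}\subset Z_0,\qquad C_2=X\times\{h\}\subset Z_1,\qquad C_3=X\times\{h\}\subset Z_2.$$
Identify $X$ with $C_3$, which is also $X\times\{-h\}\subset Z_0$. Computing the projections in $Z_0,Z_1,Z_2$ in turn gives $P_{C_3}P_{C_2}P_{C_1}=UP_A$ on $X$.

For (i), take $A=X$ and let $p$ be the circumcenter of $X$.

For (ii), let $p$ be the fixed point of $T$. Let $X'$ be the closed ball of radius $(1-k^2)^{-1/2}\operatorname{diam}X$ about $(p,p,\dots)$ in the $\ell^2$-product of countably many copies of $(X,p)$. Put
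$$\iota x=(x,Tx,T^2x,\dots),\qquad S(x_0,x_1,\dots)=(x_1,x_2,\dots).$$
Then $S\iota=\iota T$, and the distance bounds follow by summing a geometric series. Finally, $S=UP_A$ with $A=\{(x_i)\in X':x_0=p\}$ and $U=S|_A$. ∎

### 3.3. Sharpness of the hypotheses

**Theorem 3.4.**

(i) The contraction $Tx=-\frac23x$ of $[-1,1]$ is not a product of two projections.

(ii) The nonexpansive mapping $Tx=|x|$ of $[-1,1]$ is not a product of any finite number of projections.

(iii) There is a bounded Hadamard space $X$ on which, for every $k\in(0,1)$, some $k$-Lipschitz self-mapping has uniform distance at least $k/2$ from every finite product of projections.

*Proof.* (i) We use estimates of the kind employed in [4]. Suppose $T=P_{C_2}P_{C_1}$ on $[-1,1]$. Put $p=0\in C_2$, $q=P_{C_1}p$, $y=P_{C_1}x$ and $\delta=d(\cdot,C_1)$. Lemma 2.1 gives
$$d^2(x,y)+d^2(y,q)\le d^2(x,q),\qquad d^2(y,Tx)+d^2(Tx,p)\le d^2(y,p),$$
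$$d^2(x,q)+d^2(y,p)\le d^2(x,y)+d^2(p,q)+d^2(x,p)+d^2(y,q).$$
Adding these and using $\delta(Tx)\le d(y,Tx)$, we obtain
$$\delta^2(Tx)-\delta^2(p)\le d^2(x,p)-d^2(Tx,p).$$
For $z\in T([-1,1])\subset C_2$, Lemma 2.1 (ii) also gives $\delta^2(Tz)+d^2(z,Tz)\le\delta^2(z)$. Sum this along the orbit of $Tx$, which converges to $p$. It follows that
$$d^2(Tx,T^2x)\le d^2(x,p)-d^2(Tx,p).$$
At $x=1$ this reads $100/81\le5/9$, a contradiction.

(ii) Let $P=P_C$ and $\delta=d(\cdot,C)$. Apply Lemma 2.1 (i) to $(x,Px,y,Py)$, and Lemma 2.1 (ii) twice. This gives
$$d^2(Px,Py)+(\delta(x)-\delta(y))^2\le d^2(x,y).$$
For a geodesic $\gamma:[0,1]\to Y$, Minkowski's inequality then yields
$$\operatorname{length}(P\gamma)^2+\operatorname{Var}(\delta\circ\gamma)^2\le\operatorname{length}(\gamma)^2,$$
where $\operatorname{Var}$ denotes total variation.

Suppose that $P$ preserves the length of $\gamma$. Then $\delta$ has a constant value $L$ on $\gamma$. The geodesic $\eta$ from $P\gamma(0)$ to $P\gamma(1)$ lies in $C$, and $d(\gamma(t),\eta(t))\le L$ by convexity. Hence $P\gamma=\eta$ is a geodesic.

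The image under $T$ of the path $[-1,1]$ has length $2$. If $T$ were a product of projections, each factor in turn would preserve this length, and the final path would be a geodesic. This contradicts $T(-1)=T(1)$.

(iii) We use a cone over binary trees; a related space appears in [15]. For $n\ge3$, let $\Sigma_n$ be the rooted binary tree with $n^2$ levels of edges, each edge of length $\pi/n$. Join these trees at their roots to form a tree $\Sigma$, and let $|\xi|$ be the distance of $\xi\in\Sigma$ from the root. Let $X$ be the closed unit ball about the apex of the Euclidean cone over $\Sigma$. It is an Hadamard space by [9, II.3.14].

The mapping $(r,\xi)\mapsto re^{i|\xi|}\in\mathbb C$ is nonexpansive. Hence so is
$$\psi(r,\xi)=\tfrac12r(1+\cos|\xi|)\in[0,1].$$
Fix a radial geodesic $\gamma:[0,1]\to X$ of length one, and put $Tx=\gamma(k\psi(x))$. This mapping is $k$-Lipschitz.

For fixed $n$, let $A_i$ consist of the points $(1,\xi)$ with $\xi$ a vertex of $\Sigma_n$ at level $in$, where $0\le i\le n$. For $i<n$, each $a\in A_i$ has $2^n$ descendants in $A_{i+1}$. Given a mapping $G$ of $X$ into an Hadamard space, take the images of these descendants. Replace pairs of siblings by their midpoints, $n$ times, and call the resulting point $W_G(a)$.

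Let $\mathbb E_n$ be the average obtained by choosing $i\in\{0,\dots,n-1\}$ uniformly and then $a\in A_i$ uniformly. Set
$$\omega_n(G)=\mathbb E_n\,d(Ga,W_G(a)).$$
If $\xi$ has children $\xi',\xi''$, the midpoint of $(r,\xi')$ and $(r,\xi'')$ is $(r\cos(\pi/n),\xi)$. So an isometric embedding $G$ has $\omega_n(G)=1-\cos^n(\pi/n)\to0$.

We claim that if $G$ is bounded and $\omega_n(G)\to0$, then $\omega_n(P_CG)\to0$. Put $\delta(a)=d(Ga,C)$, and let $\bar\delta(a)$ be the mean of $\delta$ over the descendants of $a$. The point $w(a)=W_{P_CG}(a)$ lies in $C$. By convexity of the metric,
$$\delta(a)\le d(Ga,w(a))\le d(Ga,W_G(a))+\bar\delta(a).$$
The average $\mathbb E_n(\bar\delta-\delta)$ telescopes and is $O(1/n)$. Hence the nonnegative quantity $d(Ga,w(a))-\delta(a)$ has average tending to zero. By Lemma 2.1 (ii),
$$d^2(P_CGa,w(a))\le d^2(Ga,w(a))-\delta^2(a).$$
All these distances are bounded, so the claim follows.

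Thus $\omega_n(G)\to0$ for every finite product of projections $G$. On the other hand, $\psi$ equals $1$ and $0$ alternately on the sets $A_i$, so $\omega_n(T)=k$. Since
$$|\omega_n(T)-\omega_n(G)|\le2\sup_xd(Tx,Gx),$$
the result follows. ∎

### 3.4. The threshold in Hilbert space

A mapping $J$ of a Hilbert space is *firmly nonexpansive* if $\|Jx-Jy\|^2\le\langle Jx-Jy,x-y\rangle$. Resolvents, proximal mappings and projections have this property. The convex functions in the next proof are in the spirit of the use of Fitzpatrick functions in [17].

**Theorem 3.5.** Let $N\ge3$, and let $H$ be a real Hilbert space.

(i) Let $X\subset H$ be nonempty, and let $T:X\to H$ be $k$-Lipschitz with $k\le\cos^N(\pi/N)$. Then there are proper lower semicontinuous convex functions $\varphi_1,\dots,\varphi_N$ on $H\oplus H$ such that
$$\operatorname{prox}_{\varphi_N}\cdots\operatorname{prox}_{\varphi_1}(x,0)=(Tx,0)\quad\forall x\in X.$$

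(ii) If $k>\cos^N(\pi/N)$, then $x\mapsto-kx$ on $[-1,1]$ is not the restriction of a product of $N$ firmly nonexpansive mappings of any Hilbert space containing $\mathbb R$.

*Proof.* (i) Put $\tau=\pi/N$, $c=\cos\tau$, $m=\lfloor N/2\rfloor$ and $a=-\cos(m\tau)\cos((m+1)\tau)\ge0$. Then $\sin(m\tau)\sin((m+1)\tau)=a+c$, and the mapping
$$Sx=\frac{ax-c^{1-N}Tx}{a+c}$$
is nonexpansive. Define
$$F_j(x)=c^j\big(\cos(j\tau)\,x,\ \sin(j\tau)\,Sx\big),\qquad0\le j\le m.$$

Fix $1\le j\le m$. We have
$$G(x):=F_{j-1}(x)-F_j(x)=c^{j-1}\sin\tau\,\big(\sin(j\tau)\,x,\ -\cos(j\tau)\,Sx\big).$$
Hence, for a constant $\kappa\ge0$,
$$Q(x,x'):=\langle G(x),F_j(x')\rangle=\kappa\big(\langle x,x'\rangle-\langle Sx,Sx'\rangle\big).$$
As $S$ is nonexpansive, $2Q(x,x')\le Q(x,x)+Q(x',x')$. Put
$$\varphi_j(z)=\sup_{x\in X}\big[\langle G(x),z\rangle-\tfrac12Q(x,x)\big].$$
At $z=F_j(x')$ the supremum is attained at $x=x'$. Thus $\varphi_j$ is proper and $G(x')\in\partial\varphi_j(F_j(x'))$. This means that $\operatorname{prox}_{\varphi_j}F_{j-1}(x')=F_j(x')$.

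For $m<j\le N$, let $\varphi_j$ be the indicator function of the subspace
$$L_j=\{(\cos(j\tau)\,y,\ \sin(j\tau)\,y):y\in H\}.$$
The projection of $F_m(x)$ onto $L_{m+1}$ has parameter
$$y=c^m\big(-ax+(a+c)Sx\big)=-c^{m+1-N}Tx.$$
Each of the remaining $N-m-1$ projections multiplies the parameter by $c$. Since $N\tau=\pi$, the final point is $(Tx,0)$.

(ii) Suppose such a product exists. Follow the points $1$ and $0$ through the factors, and let $w_j$ be their difference after $j$ factors. Then $w_N=-kw_0$, so no $w_j$ vanishes. Let $\tau_j$ be the angle between $w_{j-1}$ and $w_j$. Firm nonexpansiveness gives $\|w_j\|\le\|w_{j-1}\|\cos\tau_j$, so $\tau_j<\pi/2$. Also $\sum_j\tau_j\ge\pi$. By concavity of $\log\cos$,
$$k\le\prod_{j=1}^N\cos\tau_j\le\cos^N(\pi/N),$$
a contradiction. ∎

## 4. Application to optimization problems

In this section $X$ is a nonempty bounded closed convex subset of a real Hilbert space.

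### 4.1. Minimization and equilibrium problems

**Corollary 4.1.** Let $T:X\to X$ be a contraction and let $\lambda_0>0$. There are an Hadamard space $Y\supset X$ and Lipschitz convex functions $\varphi_1,\varphi_2,\varphi_3:Y\to\mathbb R$, each attaining its minimum, such that the bifunctions $f_i(x,y)=\varphi_i(y)-\varphi_i(x)$ satisfy
$$J^{f_3}_\lambda J^{f_2}_\lambda J^{f_1}_\lambda x=Tx\quad\forall x\in X,\ \lambda\ge\lambda_0.$$

*Proof.* Take the sets of Theorem 3.1 and let $D$ be the diameter of their union. Put $\varphi_i=(D/\lambda_0)\,d(\cdot,C_i)$ and apply Lemma 2.3. ∎

Let $g$ be a contraction of $X$, extended to $Y$ as $gP_X$. For these bifunctions, with $x_1\in X$ and $\lambda_n\ge\lambda_0$, algorithm (1.1) is exactly Moudafi's iteration [16],
$$x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)Tx_n,$$
for the prescribed contraction $T$.

### 4.2. Convex feasibility problem

Nonexpansiveness restricts the values that a sweep of cyclic projections can take at finitely many points. On $X$, and apart from cases of equality, it is the only restriction.

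**Corollary 4.2.** Let $x_1,\dots,x_m,y_1,\dots,y_m\in X$ satisfy $\|y_i-y_j\|<\|x_i-x_j\|$ for all $i\ne j$. Then some product of three projections on $X$ maps each $x_i$ to $y_i$.

*Proof.* The assignment $x_i\mapsto y_i$ has Lipschitz constant less than one. By Kirszbraun's theorem [12], it extends with the same constant to the Hilbert space. Compose the extension with $P_X$ and apply Theorem 3.1. ∎

**Corollary 4.3.** Consider an iteration starting at $x_0\in X$ in which each $x_i$ is a convex combination, with prescribed coefficients, of $x_0,\dots,x_{i-1}$ and $Tx_0,\dots,Tx_{i-1}$. For every $n$, the supremum of $\|x_n-Tx_n\|$ over all products of three projections $T:X\to X$ equals its supremum over all nonexpansive mappings $T:X\to X$.

*Proof.* By induction, $x_n$ and $Tx_n$ depend continuously on the nonexpansive mapping $T$ in the uniform metric. Apply Corollary 3.2. ∎

This covers the Picard, Mann and Halpern iterations.

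**Remark 4.4.** Our results relate to earlier work as follows.

(i) The examples of [14] realize a reflection and plane rotations. Theorem 3.3 (i) extends them to all isometries of bounded Hadamard spaces. Theorem 3.1 realizes arbitrary nonlinear contractions of $X$.

(ii) The analysis of (1.1) in [11] relies on a common solution. Corollaries 4.1 and 4.3 show what is lost without one. If a residual bound for an iteration as above depends only on $n$ and $X$, and holds for three resolvents in every ambient Hadamard space, then it already holds for all nonexpansive mappings of $X$.

(iii) The space $Y$ in Theorem 3.1 depends on $T$, and we do not claim that it is a manifold. We also leave open whether the theorem holds when $X$ is a compact convex subset of a curved Hadamard manifold.
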